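# Sharper Comparative Statics for Cross-ADR Debiasing in Drug Safety Signaling

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A regulator can use a common adverse drug reaction (ADR) to remove part of the bias in post-marketing reports on a rare one. Bravo, Chen, and Silberholz derive comparative statics for the benefit of doing so. Their theorem classifies five parameters as "indeterminate" under monotone losses, and three under power losses. **Methodology/results:** We work in their Gaussian two-period model, with the common ADR measured exactly in trials. We characterize the monotone signaling losses for which the benefit, whatever the other inputs, is increasing in the number of reports, unimodal in the number of reports, or unimodal in the scale of the observational bias. Under power losses with exponent $k$ and critical z-score $z$, the benefit is at worst up-down-up in the number of reports. It is always increasing exactly when $z^2\le4(1-k)$. If the trial estimate is nonnegative or false labels are sufficiently costly, it is also unimodal in trial size over any range where the trial z-score is not strictly between $0$ and $z$. The number of modes in each of the five parameters is bounded by an absolute constant under power losses and is unbounded over monotone losses. **Managerial implications:** Within this model, a regulator can determine from the signaling loss alone whether accumulating reports can ever erode the value of debiasing.

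*Key words:* Health Care Management, Public Policy, Value of Information.

## 1. Introduction

Rare drug side effects are usually detected after approval, from spontaneous reports that are plentiful but biased. Bravo et al. (2024), henceforth BCS, propose measuring the bias on a common ADR and using that measurement to correct the reports on a rare ADR. The correction takes analyst effort, so a regulator needs to know where it pays off.

The main theorem of BCS addresses this question one parameter at a time. Under general monotone losses, it gives no shape for the dependence on the number of reports, the scale of the observational bias, the trial size, the generalization bias, or the rarity of the ADR. Under power losses, the last three remain indeterminate and the first is only partly resolved.

As an example, consider a regulator who assigns a fixed cost to each type of error and signals at a posterior z-score of 1.96. Suppose the trial leans toward harm. Does debiasing become more valuable as reports accumulate? The BCS theorem does not cover this case. We show that the answer is yes for every trial outcome, and that this guarantee fails for every critical z-score above 2.

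**Framework and contributions:** We keep the model and assumptions of BCS and strengthen their theorem in three ways.

- For monotone losses, we replace both indeterminate entries for the observational data with necessary and sufficient conditions on the signaling loss (Theorem 1).
- For power losses, we describe the dependence on the number of reports for every exponent. Under a condition on the trial estimate or the labeling costs, we locate the only region where the benefit can have a valley in trial size or generalization bias. We also give sufficient conditions for unimodality in rarity, and an absolute bound on the number of modes (Theorem 2).
- We show that several of these restrictions are unavoidable. In particular, power losses can produce three modes, and monotone losses can produce any number (Proposition 1).

## 2. Related Literature

The closest work is Theorem 1 of BCS, summarized in Table 1 below. BCS also give bimodal examples and attribute them to a "tiebreaker effect" near the signaling boundary. That explanation motivates Theorem 2(b). Their e-companion, which contains their proofs and a relaxation of their assumptions, was not available to us. We compare with their theorem as stated, and our preliminary Lemma 1 may overlap with calculations there.

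The benefit is closely related to the expected value of sample information (Raiffa and Schlaifer 1961). The one-sided decision problem appears in Marshall and Olkin (1968), and power losses in Britney and Winkler (1974). Nonconcavity of information value is studied by Radner and Stiglitz (1984), Chade and Schlee (2002), and Frazier and Powell (2010). Delquié (2008) relates information value to the strength of prior preference. Our question differs in that we compare two noisy experiments and characterize losses over all normal priors.

Methodologically, Keppo et al. (2008) use the heat equation to study the marginal value of information with two states. We use it with a continuous state. For lump-sum losses, Lemma 1 is a form of the identity of Plackett (1954). Our bound on modes combines Rolle's theorem, in the manner of Khovanskii (1991), with the o-minimality theorem of Wilkie (1996).

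## 3. Model

### 3.1. Statistical model

After the trial, the drug's effect $\mu_2$ on the rare ADR has distribution $\mathcal N(m,a)$, where
$$m=\hat\mu_2^A,\qquad a=\gamma+\sigma_2^2/n^C,\qquad \gamma=(\sigma_2^{bC})^2 .$$
Here $n^C$ is the trial size, $\sigma_2$ measures rarity, and $\gamma$ is the variance of the generalization bias. The *trial z-score* is $u=m/\sqrt a$.

The $n^O$ reports have sampling variance $s=\sigma_2^2/n^O$ and bias variance $\beta=(\sigma_2^{bO})^2$. We maintain Assumptions 1 and 2 of BCS: the common ADR has no sampling error and no uncertain generalization bias. Its observational bias is then known exactly, and has correlation $\rho$ with that of the rare ADR. The cross-ADR and single-ADR approaches therefore observe $\mu_2$ with independent normal errors of variances
$$w_0=s+(1-\rho^2)\beta\quad\text{and}\quad w_1=s+\beta,$$
respectively. An error variance $w$ gives posterior variance $v=aw/(a+w)$. We take $\sigma_2,\beta>0$ and $0<|\rho|<1$, and treat sample sizes as positive real numbers.

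### 3.2. Decision framework

The regulator either labels the ADR at approval ($A$) or waits and decides whether to signal ($S$). In period $l\in\{A,S\}$, acting costs $T_{\rm I}^l(\mu_2)$ and not acting costs $T_{\rm II}^l(\mu_2)$.

**Definition 1 (Monotone loss).** For some $\theta_a\le\theta_b$, each $T_{\rm I}^l$ is nonincreasing and positive exactly on $(-\infty,\theta_a)$. Each $T_{\rm II}^l$ is nondecreasing and positive exactly on $(\theta_b,\infty)$. All are $o(e^{c\mu^2})$ as $|\mu|\to\infty$, for every $c>0$.

**Definition 2 (Power loss).** For a common $k\ge0$ and positive coefficients, $T_{\rm I}^l(\mu)=M_{\rm I}^l|\mu|^k\mathbf 1\{\mu<0\}$ and $T_{\rm II}^l(\mu)=M_{\rm II}^l|\mu|^k\mathbf 1\{\mu>0\}$.

As in Assumption 3 of BCS, we require $T_{\rm I}^A\ge T_{\rm I}^S$. Let $Z$ be standard normal, and define
$$g=T_{\rm II}^S-T_{\rm I}^S,\qquad G(\mu,v)=\mathbb E\,g(\mu+\sqrt v Z).$$
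The function $G$ is smooth, with $G_\mu>0$ and $G_v=G_{\mu\mu}/2$. It has a unique zero $\tau(v)$ in $\mu$, and it is optimal to signal when the posterior mean exceeds $\tau(v)$. Under power losses, $\tau(v)=z\sqrt v$, where $z$ is the *critical z-score*.

Let $V(w)$ be the optimal expected signaling cost, and let $D=\mathbb E[T_{\rm I}^A(\mu_2)-T_{\rm II}^A(\mu_2)]$. The optimal total cost is $\mathbb E\,T_{\rm II}^A(\mu_2)+\min\{D,V(w)\}$. Since $V$ is increasing, the benefit of debiasing is
$$B=\min\{\Delta,\ (D-V(w_0))^+\},\qquad \Delta=V(w_1)-V(w_0).\tag{1}$$

A function $F$ has *at least $N$ modes* if there are points $t_1<t_1'<t_2<\dots<t_N$ with $F(t_j')<\min\{F(t_j),F(t_{j+1})\}$ for all $j<N$. It is *unimodal* if it does not have at least two modes, so monotone functions are unimodal. Given the signaling losses, a property holds *always* if it holds for all admissible approval-time losses and all values of the other parameters.

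## 4. Analytical Results

We first express the marginal cost of noise, and then treat monotone and power losses. All proofs are in the appendix. Write $\varphi_\nu$ for the $\mathcal N(0,\nu)$ density.

**Lemma 1.** *Under monotone losses, with $m$ and $a$ fixed,*
$$\frac{dV}{dv}=\tfrac12\,G_\mu(\tau(v),v)\,\varphi_{a-v}(\tau(v)-m).\tag{2}$$
*Under power losses, $V=a^{k/2}W(u,x)$ with $x=w/a$. Moreover, $W_x=Ch$ for a constant $C>0$, where*
$$h(u,x)=x^{(k-1)/2}(1+x)^{-(k+2)/2}e^{-Q^2/2},\qquad Q=u\sqrt{1+x}-z\sqrt x .\tag{3}$$

### 4.1. Monotone losses

The following two functions depend only on the signaling losses:
$$\Theta(v)=\frac{d}{dv}\log G_\mu(\tau(v),v)+\frac{\tau'(v)^2}{2},\qquad R(v,q)=\Theta'(v)+|\tau''(v)|\sqrt{2(\Theta(v)+q)}-q^2 .$$

**Theorem 1.** *Fix monotone signaling losses in the model of Section 3.*

*(a) $B$ is always nondecreasing in $n^O$ if and only if $\Theta(v)\le0$ for all $v>0$.*

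*(b) $B$ is always unimodal in $n^O$ if and only if $R(v,0)\le0$ whenever $\Theta(v)>0$.*

*(c) $B$ is always unimodal in $\sigma_2^{bO}$ if and only if $R(v,q)\le0$ whenever $v>0$ and $q>\max\{1/v,-\Theta(v)\}$.*

These criteria can be evaluated for specific losses. Call the signaling losses *symmetric* if $T^S_{\rm I}(-\mu)=T^S_{\rm II}(\mu)$.

**Corollary 1.** *(a) Under power signaling losses, $B$ is always nondecreasing in $n^O$ if and only if $z^2\le4(1-k)$. It is always unimodal in $n^O$ if and only if that inequality holds or $k\ge1$. It is always unimodal in $\sigma_2^{bO}$.*

*(b) Under symmetric signaling losses with $T_{\rm II}^S$ concave on $(0,\infty)$, $B$ is always nondecreasing in $n^O$.*

*(c) Under symmetric lump-sum signaling losses with an indifference band $[-b,b]$, $B$ is always unimodal in $n^O$ and in $\sigma_2^{bO}$.*

The last sentence of part (a) recovers a result of BCS. For $k=0$, the first condition reads $|z|\le2$, which covers all cost ratios $M_{\rm I}^S/M_{\rm II}^S$ between $1/42$ and $42$. Part (b) covers the loss $1-e^{-|\mu|}$ from the BCS numerical study when its two cost coefficients are equal.

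### 4.2. Power losses

The trial parameters also affect the value of labeling at approval. Parts (b) and (c) below control this effect through the condition
$$m\ge0\qquad\text{or}\qquad M_{\rm I}^A\ge M_{\rm II}^A+\min\{M_{\rm I}^S,M_{\rm II}^S\}.\tag{C}$$
The cost inequality ensures that a regulator with a protective trial estimate prefers to wait.

**Theorem 2.** *Assume power losses in the model of Section 3.*

*(a) In $n^O$, $B$ is nondecreasing, then nonincreasing, then nondecreasing, where phases may be empty. It is unimodal if $k\ge1$. If $k\le1$, it is nondecreasing whenever $uz\le0$ or $\min\{|u|,|z|\}\le2\sqrt{1-k}$.*

*(b) Under (C), $B$ is unimodal in $n^C$, and in $\sigma_2^{bC}$, on every interval over which $u$ is never strictly between $0$ and $z$. In particular, it is globally unimodal if $mz\le0$. If $mz>0$, it has at most two modes once $|\rho|$ is below a positive threshold that depends on the other parameters.*

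*(c) Under (C), $B$ is unimodal in $\sigma_2$ if $mz\le0$, $k\le1+3n^C/n^O$, and $n^O(1-\rho^2)\beta>n^C\gamma$.*

*(d) There is an absolute constant $N$ such that $B$ has at most $N$ modes in each of $n^C$, $\sigma_2^{bC}$, and $\sigma_2$. Condition (C) is not needed.*

**Table 1. Comparative statics of the benefit**

| Parameter | Loss | BCS | This paper |
|---|---|---|---|
| $n^O$ | monotone | indeterminate | exact criteria for always increasing and always unimodal |
| $\sigma_2^{bO}$ | monotone | indeterminate | exact criterion for always unimodal |
| $n^O$ | power | unimodal if $k>1$; increasing if $k\le1$, $mz\le0$ | at worst up-down-up; exact criteria in $(k,z)$ |
| $n^C,\sigma_2^{bC}$ | power | indeterminate | boundedly many modes; under (C), unimodal outside the window between $0$ and $z$ |
| $\sigma_2$ | power | indeterminate | boundedly many modes; unimodal under Theorem 2(c) |
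| $n^C,\sigma_2^{bC},\sigma_2$ | monotone | indeterminate | no bound on the number of modes |

Part (b) makes the tiebreaker explanation precise. Under (C), a valley can form only when the trial points toward one side of zero but falls short of a critical z-score on that same side.

### 4.3. Limits of the comparative statics

The next result shows what cannot be strengthened. Its examples can all be chosen with $n^O>n^C\ge1$. In parts (b)–(d), $n^C$ may be replaced by $\sigma_2^{bC}$.

**Proposition 1.** *(a) For every $N$ and each of $n^O,\sigma_2^{bO},n^C,\sigma_2^{bC},\sigma_2$, there are bounded monotone losses and parameter values for which $B$ has at least $N$ modes in that parameter.*

*(b) Suppose the monotone signaling losses grow at most polynomially, and $g$ is not almost everywhere odd about any point. Then $B$ is not always unimodal in $n^C$.*

*(c) Let $u_0$ be strictly between $0$ and $z$, and fix a neighborhood of $u_0$. There are power losses with critical z-score $z$, and parameters satisfying (C), for which $B$ is not unimodal in $n^C$ while $u$ ranges over that neighborhood.*

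*(d) Under power losses with $0<M_{\rm I}^A-M_{\rm II}^A<\min\{M_{\rm I}^S,M_{\rm II}^S\}$, some parameters with $m<0$ give at least two modes in $n^C$, whatever the sign of $z$. For every $k$, some costs and parameters give at least three.*

Part (c) shows that the window in Theorem 2(b) cannot be narrowed over the class of power losses. Part (d) identifies a second source of multimodality. Both approaches may label immediately at intermediate trial sizes, so the benefit falls to zero and then returns.

## 5. Discussion and Conclusions

For the two observational parameters, the signaling loss determines exactly when a unimodal response is guaranteed. For the trial parameters, power losses impose structure that general monotone losses do not.

Some questions remain open. We have not found the best constant in Theorem 2(d). It is at least three, and our upper bound is not explicit. We do not know whether the two-mode bound in Theorem 2(b) holds for every $\rho$, and we do not claim that the conditions in Theorem 2(c) are necessary. Finally, all our results assume that the common ADR is measured exactly.

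## References

Bravo F, Chen LY, Silberholz J (2024) Enhancing safety signaling: Integrating clinical trials and post-marketing adverse event reports. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2024.0890.

Britney RR, Winkler RL (1974) Bayesian point estimation and prediction. *Annals of the Institute of Statistical Mathematics* 26(1):15–34.

Chade H, Schlee EE (2002) Another look at the Radner–Stiglitz nonconcavity in the value of information. *Journal of Economic Theory* 107(2):421–452.

Delquié P (2008) The value of information and intensity of preference. *Decision Analysis* 5(3):129–139.

Frazier PI, Powell WB (2010) Paradoxes in learning and the marginal value of information. *Decision Analysis* 7(4):378–403.

Keppo J, Moscarini G, Smith L (2008) The demand for information: More heat than light. *Journal of Economic Theory* 138(1):21–50.

Khovanskii AG (1991) *Fewnomials* (American Mathematical Society).

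Marshall AW, Olkin I (1968) A general approach to some screening and classification problems. *Journal of the Royal Statistical Society, Series B* 30(3):407–435.

Plackett RL (1954) A reduction formula for normal multivariate integrals. *Biometrika* 41:351–360.

Radner R, Stiglitz JE (1984) A nonconcavity in the value of information. *Bayesian Models in Economic Theory* (Elsevier).

Raiffa H, Schlaifer R (1961) *Applied Statistical Decision Theory* (Harvard Business School).

van den Dries L (1998) *Tame Topology and O-minimal Structures* (Cambridge University Press).

Wilkie AJ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9(4):1051–1094.

## Appendix: Proofs

### A.1. Proof of Lemma 1 and preliminary facts

The posterior mean $X$ has density $f(\mu)=\varphi_{a-v}(\mu-m)$, and $f_v=-f_{\mu\mu}/2$. Also,
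$$V=\mathbb E\,T^S_{\rm II}(\mu_2)-\int_{\tau(v)}^\infty Gf\,d\mu .$$
The growth condition permits differentiation under the integral. Since $G(\tau(v),v)=0$,
$$\frac{dV}{dv}=-\frac12\int_{\tau(v)}^\infty(G_{\mu\mu}f-Gf_{\mu\mu})\,d\mu=\frac12G_\mu(\tau(v),v)f(\tau(v)).$$
For power losses, scaling gives $V=a^{k/2}W(u,x)$ and $G_\mu(\tau(v),v)=v^{(k-1)/2}G_\mu(z,1)$. Substituting $v=ax/(1+x)$ gives (3). ∎

We use the following facts throughout.

**(F1)** *Taking the minimum with a monotone function does not increase the number of modes.* At a valley point $t_j'$ of the minimum, the monotone function is at least its value at one of $t_j,t_{j+1}$. The minimum at $t_j'$ is therefore attained by the other function, which inherits all the strict inequalities.

**(F2)** *If $f$ is continuous and unimodal, so is $y\mapsto\int_y^{y+\delta}f$.* The derivative $f(y+\delta)-f(y)$ is nonnegative while the window lies left of the peak. It is nonincreasing while the window contains the peak, and nonpositive afterward.

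**(F3)** *In $n^O$, the shapes "nondecreasing," "unimodal," and "up-down-up" pass from $\Delta$ to $B$. In $\beta$, unimodality does.* Indeed, $D$ depends on neither parameter and $V(w_0)$ is monotone in both, so (F1) applies. Also, $B$ equals the nondecreasing function $(D-V(w_0))^+$ up to some value of $n^O$, and equals $\Delta$ beyond it.

**(F4)** *Examples for $\Delta$ that involve finitely many parameter points are examples for $B$.* Take $T^A_{\rm II}=T^S_{\rm II}$ and $T^A_{\rm I}=cT^S_{\rm I}$ with $c$ large. Then $B=\Delta$ at those points, and (C) holds in the power case.

Any $0<w_0<w_1$ can be realized with arbitrarily small $s$. Finitely many values of $a$ exceeding $s$ can be realized by varying either $n^C$ or $\gamma$. Taking $\sigma_2$ large then gives $n^O>n^C\ge1$.

For power losses, put $I_k(u)=\int_0^\infty y^k\varphi_1(y-u)\,dy$, which is positive and strictly increasing. Then
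$$D=a^{k/2}d(u),\qquad d(u)=M_{\rm I}^AI_k(-u)-M_{\rm II}^AI_k(u).$$
By dominated convergence,
$$W(u,0+)=0,\qquad W(u,\infty)=\min\{M_{\rm I}^SI_k(-u),\,M_{\rm II}^SI_k(u)\}.$$
At fixed $v$, $V$ is a Gaussian convolution in $m$, so $V_a=V_{mm}/2$. The same equation holds for $a^{k/2}I_k(\pm u)$. With $\mathcal L=\partial_u^2+u\partial_u-k$ and $x=v/(a-v)$, these equations become
$$\mathcal LW=-2x(1+x)W_x,\qquad \mathcal L[I_k(\pm u)]=0.\tag{4}$$
Finally, $\Delta$ is unchanged when $(m,z)$ is replaced by $(-m,-z)$, by (3).

### A.2. Proof of Theorem 1

Let $v_s=as/(a+s)$. We have
$$\frac{dv}{dw}=\frac{(a-v)^2}{a^2},\qquad w-s=\frac{a^2(v-v_s)}{(a-v)(a-v_s)}.$$
By (2), for $j\in\{0,1\}$, the function $(w-s)^jV'(w)$ is a positive constant times $e^{\Psi_j(v)}$, where
$$\Psi_j=j\log(v-v_s)+\log G_\mu(\tau(v),v)+\frac{\alpha_j}{2}\log(a-v)-\frac{(\tau(v)-m)^2}{2(a-v)},\qquad \alpha_0=3,\ \alpha_1=1 .$$
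The domain is $(0,a)$ for $j=0$ and $(v_s,a)$ for $j=1$. Set
$$\theta=\frac1{a-v},\qquad \eta=\tau'+\theta(\tau-m),\qquad q=\frac{j}{v-v_s}.$$
Using $\theta'=\theta^2$, $\eta'=\tau''+\theta\eta$, and $q'=-q^2$, we obtain
$$\Psi_j'=\Theta+q-\tfrac12(\alpha_j\theta+\eta^2),\qquad \Psi_j''=\Theta'-q^2-\eta\tau''-\theta\left(\tfrac12\alpha_j\theta+\eta^2\right).\tag{5}$$

*Sufficiency.* If $\Theta\le0$, then $\Psi_0'<0$. Thus $V'$ is decreasing, and $\Delta=\int_{s+(1-\rho^2)\beta}^{s+\beta}V'$ is increasing in $n^O$.

For (b) and (c), a critical point of $\Psi_j$ satisfies $\eta^2<2(\Theta+q)$. Hence $\Theta+q>0$ and $\Psi_j''<R(v,q)$ there. Also, $q=0$ for $j=0$, and $q>1/v$ for $j=1$. Under the stated condition, every critical point is therefore a strict local maximum, so $\Psi_j$ is unimodal.

For $j=0$, apply (F2) to the integral above. For $j=1$, apply it to
$$\Delta=\int_{\log\beta+\log(1-\rho^2)}^{\log\beta}e^yV'(s+e^y)\,dy .$$
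Fact (F3) transfers these conclusions to $B$.

*Necessity.* Fix $v$. We can give $\theta$ any positive value by choosing $a$, and then give $\eta$ any real value by choosing $m$. For $j=1$, we can give $q$ any value above $1/v$ by choosing $s$.

If $\Theta(v)>0$, take $\eta=0$ and $\theta$ small. Then $V'$ is strictly increasing near the corresponding $w$.

If the condition in (b) or (c) fails at $(v,q)$, take $\theta$ small and $\eta^2=2(\Theta+q)-\alpha_j\theta$, with $\eta\tau''\le0$. Then $\Psi_j'=0$, and $\Psi_j''\to R(v,q)>0$ as $\theta\to0$. So $(w-s)^jV'(w)$ has a strict local minimum for small $\theta$.

As $\rho\to0$, we have $\Delta/\rho^2\to\beta V'(s+\beta)$. For $j=0$, fix a small $\beta$ and vary $s$. For $j=1$, fix $s$ and vary $\beta$. The strict inequalities at two or three nearby points persist for small $\rho$, and they violate the claimed shape. They occur with $s<a$, since $a$ is large. Now apply (F4). ∎

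### A.3. Proof of Corollary 1

(a) Here $\Theta=(z^2+4k-4)/(8v)$ and $R(v,q)=v^{-2}R(1,qv)$, so it suffices to take $v=1$. Then $\Theta'=-\Theta$ and $|\tau''|=|z|/4$. For $\Theta>0$, the inequality $R(1,0)\le0$ is equivalent to $\Theta\ge z^2/8$, that is, to $k\ge1$. The arithmetic-geometric mean inequality gives, for admissible $q>1$,
$$R(1,q)\le-\Theta+\frac{z^2}{16}+\frac{\Theta+q}{2}-q^2=\frac{1-k}{4}+\frac q2-q^2<0.$$

(b) Here $\tau\equiv0$ and $G_\mu(0,v)=\mathbb E\big[Z^2\,g(\sqrt vZ)/(\sqrt vZ)\big]$. Concavity and nonnegativity of $T^S_{\rm II}$ make $g(\mu)/\mu$ nonincreasing in $|\mu|$. Hence $\Theta\le0$.

(c) Here $\tau\equiv0$, $\Theta=(b^2-v)/(2v^2)$, and $\Theta'=1/(2v^2)-b^2/v^3$. Thus $\Theta'<0$ where $\Theta>0$, and $\Theta'<q^2$ for $q>1/v$. ∎

### A.4. Proof of Theorem 2(a)

Unimodality for $k\ge1$ follows from Corollary 1. Assume $k\le1$. Write $\ell(x)=\log h(u,x)$ and $r=\sqrt{x/(1+x)}$. Differentiation gives $2\ell'=P(r)/r^2$, where
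$$\begin{aligned}P(r)&=(k+2)r^4+uzr^3-(2k+1+u^2+z^2)r^2+uzr+k-1\\&=(1-r^2)\Big[\tfrac{z^2}{4}(1-r^2)-(1-k)-(k+2)r^2\Big]-\Big(ur-\tfrac z2(1+r^2)\Big)^2 .\end{aligned}$$
If $uz\le0$, the first expression is negative on $(0,1)$. If $z^2\le4(1-k)$, the second is. By symmetry in $u$ and $z$, the condition $u^2\le4(1-k)$ also suffices. Whenever $P\le0$ on $(0,1)$, $V'$ is nonincreasing and $B$ is nondecreasing in $n^O$.

It remains to treat $k<1$ and $uz>0$, with $P$ positive somewhere in $(0,1)$. By Descartes' rule of signs, $P$ has at most three positive roots, counted with multiplicity. One lies in $[1,\infty)$, because $P(1)=-(u-z)^2$. Also, $P(0)<0$, and $P<0$ just below $1$, since $P'(1)=6$ when $u=z$. So $P$ has exactly two roots in $(0,1)$, both simple.

Consequently, $\ell$ decreases from $+\infty$ on some $(0,x_-)$, increases on $(x_-,x_+)$, and then decreases to $-\infty$.

**Claim.** *If $x_1<x_2$, $\ell(x_1)=\ell(x_2)$, and $\ell'(x_1)=\ell'(x_2)=c<0$, then $\ell''(x_1)>\ell''(x_2)$.*

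Let $r_1<r_2$ be the corresponding values of $r$. They are roots of the quartic $P(r)-2cr^2$. Comparing leading and constant coefficients gives, for some constant $c_0$,
$$2(\ell'-c)=\frac{(r-r_1)(r_2-r)K(r)}{r},\qquad K(r)=\frac{1-k}{r_1r_2\,r}+c_0-(k+2)r .$$
The function $K$ is convex and strictly decreasing. Since $dx=2r(1-r^2)^{-2}dr$,
$$0<-c(x_2-x_1)=\int_{r_1}^{r_2}(r-r_1)(r_2-r)K(r)(1-r^2)^{-2}\,dr .$$
The factor $(1-r^2)^{-2}$ is increasing, so Chebyshev's integral inequality gives $\int_{r_1}^{r_2}(r-r_1)(r_2-r)K\,dr>0$. Convexity gives $K(r)+K(r_1+r_2-r)\le K(r_1)+K(r_2)$. By symmetry of the weight, $K(r_1)+K(r_2)>0$, and hence $K(r_1)>|K(r_2)|$. Finally,
$$\ell''(x_i)=(-1)^{i+1}\,\frac{r_2-r_1}{4}\,K(r_i)\,\frac{(1-r_i^2)^2}{r_i^2}.$$
The last factor is decreasing in $r_i$, which proves the claim.

Let $\delta=\rho^2\beta/a$. As a function of $x=w_0/a$, the derivative of $\Delta$ has the sign of $\ell(x+\delta)-\ell(x)$. Let $x_*<x_-$ solve $\ell(x_*)=\ell(x_+)$. The sign is negative for $x\notin[x_*,x_+]$.

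For $x\in[x_*,x_+]$, let $L(x)\in[x_-,x_+]$ and $U(x)\in[x_+,\infty)$ be the points where $\ell$ equals $\ell(x)$. The sign is nonnegative exactly when
$$L(x)-x\le\delta\le U(x)-x .$$
The left side is nonincreasing in $x$. At an interior critical point of the right side, $U'=1$, so $\ell'(x)=\ell'(U)<0$. Differentiating $\ell(U(x))=\ell(x)$ twice and applying the claim gives
$$U''=\frac{\ell''(x)-\ell''(U)}{\ell'(U)}<0 .$$
Thus $U(x)-x$ is unimodal, and the set where the sign is nonnegative is an interval. So $\Delta$ is down-up-down in $x$, and up-down-up in $n^O$. Apply (F3). ∎

### A.5. Proof of Theorem 2(b) and (c)

Put $t=-\frac12\log a$, so that $u=me^t$. Varying any trial parameter moves $t$ monotonically, and
$$x_i:=w_i/a=\epsilon+\kappa_ie^{2t}.\tag{6}$$
For $n^C$ and $\sigma_2^{bC}$, we have $\epsilon=0$ and $\kappa_i=w_i$. For $\sigma_2$, we have $\epsilon=n^C/n^O$, $\kappa_0=(1-\rho^2)\beta-\epsilon\gamma$, and $\kappa_1=\beta-\epsilon\gamma$. In both (b) and (c), $0<\kappa_0<\kappa_1$.

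*Step 1: reduction to $\Delta$.* The identity
$$D-V=\mathbb E\big[(T_{\rm I}^A-T_{\rm I}^S)(\mu_2)-T_{\rm II}^A(\mu_2)\big]+\mathbb E\,[(-G(X,v))^+]$$
shows that $d(u)-W(u,x)$ is nonincreasing in $u$. It is also decreasing in $x$.

If $m\ge0$, then $(D-V(w_0))^+=e^{-kt}(d(u)-W(u,x_0))^+$ is nonincreasing in $t$, and (F1) applies. If $m<0$, then (C) gives $d(u)-W(u,x)\ge d(0)-W(0,\infty)\ge0$, so $B=\Delta$.

It therefore suffices to study $\Delta(t)$. By reflection, we may assume either $m\ge0\ge z$ or $m,z>0$.

*Step 2: a second-derivative identity.* Let $y_i=\frac12\log\kappa_i$, $\xi=e^{2(t+y)}$, and $x=\epsilon+\xi$. Then
$$\Delta(t)=\int_{y_0}^{y_1}\Omega\,dy,\qquad \Omega(t,y)=2Ce^{-kt}\xi\,h(u,x).$$
Define $\lambda=\partial_t\log\Omega$ and $\Gamma=k+u\sqrt{1+x}\,Q$. Direct differentiation gives $\Omega_t=\Omega_y-\Gamma\Omega$ and
$$\lambda=2-k+\xi\Big(\frac{k-1}{x}-\frac{k+2}{1+x}\Big)-QQ_t,\qquad Q_t=u\sqrt{1+x}+\xi\Big(\frac{u}{\sqrt{1+x}}-\frac{z}{\sqrt x}\Big).\tag{7}$$
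Hence $\Delta'=\Omega(y_1)-\Omega(y_0)-\int\Gamma\Omega\,dy$. Differentiating again, with $\lambda_i=\lambda(t,y_i)$, yields
$$\Delta''-\lambda_1\Delta'=-(\lambda_0-\lambda_1)\Omega(y_0)-\int_{y_0}^{y_1}\big[\Gamma_t+(\lambda-\lambda_1)\Gamma\big]\Omega\,dy.\tag{8}$$
Thus a critical point of $\Delta$ has $\Delta''<0$ provided that
$$\Gamma\ge0,\qquad\Gamma_t\ge0,\qquad \lambda>\lambda_1\quad\text{on }[y_0,y_1).\tag{9}$$

*Step 3: the case $m\ge0\ge z$.* Both $Q$ and $Q_t$ are nonnegative and nondecreasing in $\xi$. In particular, $\Gamma,\Gamma_t\ge0$. The term of $\lambda$ in (7) containing the two fractions has $\xi$-derivative
$$\frac{(k-1)\epsilon}{x^2}-\frac{(k+2)(1+\epsilon)}{(1+x)^2}.$$
This is negative if $\epsilon=0$. If $\epsilon>0$, it is negative for $k\le1+3\epsilon$, because $(1+x)/x<(1+\epsilon)/\epsilon$.

So $\lambda$ is strictly decreasing in $y$, and (9) holds. Every critical point is a strict maximum. This proves (c), and proves (b) when $mz\le0$.

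*Step 4: the case $\epsilon=0$ and $u\ge z>0$.* Suppose $\Delta'(t)=0$. With $r=\sqrt{x/(1+x)}$, we have $Q_t\ge Q\ge0$, so again $\Gamma,\Gamma_t\ge0$. Moreover,
$$\lambda=1-A-Y,\qquad A=(k+2)r^2,\qquad Y=x\Big(\frac ur-z\Big)\Big(\frac ur-z+ur\Big)\ge u^2\,\frac{1-r+r^2}{1+r}.$$
If $u^2\ge3/2$, then
$$\lambda\le-\frac{1-5r+7r^2+4r^3}{2(1+r)}<0,$$
since $1-5r+7r^2$ has no real root. This contradicts $\int\lambda\Omega\,dy=0$. Hence $u^2<3/2$. Let $-c$ be the minimum of $\lambda$ on $[y_0,y_1]$.

Suppose first that $c\le1/2$. We have $x_t=2x$, and the other two factors of $Y$ are nonnegative and increasing in $t$; note that $u/r=m\sqrt{e^{2t}+e^{-2y}}$. Thus $Y_t\ge2Y$. Also, $A_t=2A(1-r^2)\ge2A-A^2$. Therefore
$$\lambda_t\le-2(A+Y)+(A+Y)^2=\lambda^2-1 .$$
Since $-\frac12\le\lambda<1$, and $\lambda$ is not identically $-\frac12$,
$$\Delta''=\Delta''-\Delta'=\int(\lambda_t+\lambda^2-\lambda)\Omega\,dy\le\int(2\lambda+1)(\lambda-1)\Omega\,dy<0 .$$

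Suppose next that $c>1/2$. Then
$$(1-r^2)(\lambda+c)=(1+c-u^2)+2uzr-(k+3+c+u^2+z^2)r^2+uzr^3+(k+2)r^4 .$$
The constant term is positive, so this polynomial has at most two positive roots, counted with multiplicity. Its value at $r=1$ is $-(u-z)(2u-z)\le0$, so one root lies in $[1,\infty)$.

The minimizer of $\lambda$ is therefore the only root in $(0,1)$, and the sign changes there from positive to negative. Since $r$ increases with $y$ and $\lambda+c\ge0$ on $[y_0,y_1]$, the minimizer is $y_1$. So (9) holds, and again $\Delta''<0$. This proves the unimodality statement in (b).

*Step 5: small $|\rho|$.* Let $\epsilon=0$ and $m,z>0$. Write $p=1/a$, $w=e^{2y}$, and $J=p+1/w$. Then $Q^2=wp(m\sqrt J-z)^2$ and $Y=p\,\partial_pQ^2$. It follows that $\lambda$ is a quadratic polynomial in $p$ plus
$$\frac{k+2}{wJ}+mz\big(3wJ^{3/2}-4J^{1/2}+w^{-1}J^{-1/2}\big).$$
Each of these four terms has a negative third derivative in $p$.

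Uniformly for $w\in[w_1/2,w_1]$, we have $\lambda\to1$ as $p\to0$ and $\lambda\to-\infty$ as $p\to\infty$. So for small $|\rho|$, $\Delta'$ is positive below and negative above a fixed compact interval of $p$. On that interval, $\Delta'/\Delta$ converges in $C^3$ to $\lambda|_{w=w_1}$ as $\rho\to0$. It therefore has at most three zeros for small $|\rho|$, and $\Delta$ has at most two modes. ∎

### A.6. Proof of Theorem 2(d)

We use the following theorem. The real field with exponentiation is o-minimal (Wilkie 1996). Consequently, in any family of subsets of $\mathbb R$ definable in that structure, the number of connected components is bounded uniformly over the family (van den Dries 1998, Chapter 3).

Let $F$ be either $\Delta$ or $D-V(w_0)$ along the path (6). The $\kappa_i$ may now have either sign.

Suppose $m\ne0$, and parametrize the path by $\omega=|u|$. Then $F=|m|^k\omega^{-k}H$, where $H$ is $W(u,x_1(u))-W(u,x_0(u))$ or $d(u)-W(u,x_0(u))$. By (4), $\mathcal Ld=0$ and
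$$\mathcal L[W(u,x(u))]=\big(x''+ux'-2x(1+x)\big)W_x+2x'W_{ux}+x'^2W_{xx}.$$
The right side involves only $h$ and its derivatives. Since $\mathcal L$ is invariant under $u\mapsto-u$,
$$\omega^2F''+(2k\omega+\omega^3)F'+k(k-1)F=|m|^k\omega^{2-k}\mathcal LH=:f(\omega).\tag{10}$$
The function $f'/C$ is built from $\omega,k,z,m,\epsilon,\kappa_0,\kappa_1$ by arithmetic, real powers of positive quantities, and exponentials. It is thus definable jointly in these variables. The cited theorem bounds its number of sign changes in $\omega$ by an absolute constant.

Differentiating (10) gives a second-order linear equation for $F'$ with right side $f'$. By (4), its homogeneous version has the strictly negative solution $\chi=(\omega^{-k}I_k(-\omega))'$. Reduction of order gives
$$\big(E\,(F'/\chi)'\big)'=\frac{E f'}{\omega^2\chi}$$
for a positive integrating factor $E$. By Rolle's theorem, $F'$ has at most two more sign changes than $f'$.

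If $m=0$, use $t$ as the variable. Then $f=F'+kF=e^{-kt}H'$ is again explicit, and $(e^{kt}F')'=e^{kt}f'$. The same conclusion follows.

The parameter range therefore splits into boundedly many closed subintervals on which both $\Delta$ and $D-V(w_0)$ are monotone. By (1), $B$ is unimodal on each. In the definition of modes, every interval $(t_j,t_{j+1})$ must then contain a subdivision point, which bounds the number of modes. ∎

### A.7. Proof of Proposition 1

(a) Take $m=0$ and symmetric losses with $T^S_{\rm II}(\mu)=\sum_{j=1}^Nc_j\mathbf 1\{\mu>b_j\}$, where $b_j,c_j>0$. Then $\tau\equiv0$, and (2) gives $\Delta=\sum_jc_j\Delta_{b_j}$, where
$$\Delta_b=\frac1{2\pi}\int_{w_0}^{w_1}\frac{\sqrt{a/w}}{a+w}\exp\Big(-\frac{b^2}{2a}-\frac{b^2}{2w}\Big)\,dw .$$
Put $b^2=\Lambda\xi$ and let $\Lambda\to\infty$. In each scaling below, $\Delta_b/C(\Lambda,\xi)\to\psi(y/\xi)$ for a positive normalizer that does not depend on $y$.

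| Parameter | Scaling | $\psi(y)$ |
|---|---|---|
| $n^O$ | $s=\Lambda y$, $a=\Lambda^2$; $\beta$ fixed | $y^{-1/2}e^{-1/(2y)}$ |
| $\sigma_2^{bO}$ | $\beta=\Lambda y$; $s<a$ fixed | $\int_{(1-\rho^2)y}^{y}w^{-3/2}e^{-1/(2w)}dw$ |
| $n^C,\sigma_2^{bC}$ | $a=\Lambda y$; $w_0,w_1$ fixed | $y^{-1/2}e^{-1/(2y)}$ |
| $\sigma_2$ | $\sigma_2^2=\Lambda y$, $\gamma=0$; $\beta,n^C,n^O$ fixed | $y^{-1}e^{-(n^C+n^O)/(2y)}$ |

Each $\psi$ is positive and vanishes at $0$ and $\infty$. Take $\xi_j=L^j$. As $L\to\infty$, the sum $\sum_j\psi(y/\xi_j)$ tends to $\psi(1)$ at $y=L^i$, $1\le i\le N$, and to $0$ at $y=L^{i+1/2}$. Fix $L$ large, set $c_j=1/C(\Lambda,\xi_j)$, and take $\Lambda$ large. Then $\Delta$ has at least $N$ modes, and (F4) applies.

(b) Take $w_0=\Lambda$ and $w_1=2\Lambda$. For fixed $m$ and $a$, (2) shows that $\Lambda^{-1}\log V'(\Lambda y)\to-y(\tau(a)-m)^2/(2a^2)$, uniformly for $y\in[1,2]$. Hence
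$$\Lambda^{-1}\log\Delta\to-\frac{(\tau(a)-m)^2}{2a^2}.\tag{11}$$
If $\tau$ were a constant $c$, then $\int_0^\infty[g(c+r)+g(c-r)]e^{-r^2/(2v)}dr=0$ for all $v$. Uniqueness of Laplace transforms would make $g$ odd about $c$ almost everywhere. So $\tau$ is not constant.

For any $\delta>0$, polynomial growth and Gaussian tails give $G(-\delta v,v)<0<G(\delta v,v)$ for large $v$. Thus $\tau(v)=o(v)$.

Choose $a_1<a_2$ with $\tau(a_1)\ne\tau(a_2)$, and put $m=\tau(a_1)$. Choose $a_3>a_2$ with $|\tau(a_3)-m|/a_3<|\tau(a_2)-m|/a_2$. By (11), $\Delta(a_2)<\min\{\Delta(a_1),\Delta(a_3)\}$ for large $\Lambda$. Apply (F4).

(c) By reflection, assume $0<u_0<z$. Take $m=1$ and $M^S_{\rm I}/M^S_{\rm II}=I_k(z)/I_k(-z)$, which gives critical z-score $z$. As $w_0\to0$ and $w_1\to\infty$, for $0<u<z$,
$$\Delta\to M^S_{\rm II}F_k(u),\qquad F_k(u)=u^{-k}I_k(u).$$
We have $F_0'=\varphi_1(u)>0$ and $F_1'=-\varphi_1(u)/u^2<0$. By continuity in $k$, some $k\in(0,1)$ has $F_k'(u_0)=0$. The homogeneous version of (10) then gives $u_0^2F_k''(u_0)=k(1-k)F_k(u_0)>0$.

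So $F_k$ has a strict local minimum at $u_0$. The strict inequalities at three points in the given neighborhood persist for small $w_0$ and large $w_1$. Apply (F4).

(d) The function $d(u)-W(u,\infty)$ is the maximum of
$$(M^A_{\rm I}-M^S_{\rm I})I_k(-u)-M^A_{\rm II}I_k(u)\quad\text{and}\quad M^A_{\rm I}I_k(-u)-(M^A_{\rm II}+M^S_{\rm II})I_k(u).$$
It is strictly decreasing and positive for very negative $u$. By hypothesis it is negative at $0$, so it has a unique zero $u_A<0$. Also, $d(0)>0$.

Take $m=-1$, $w_0=\Lambda$, and $w_1=2\Lambda$. Choose $c$ with $W(0,2/c)<d(0)$, and fix $u_2<u_A<u_1<0$. For large $\Lambda$:

- At $a=c\Lambda$, $u$ is close to $0$ and $B=\Delta>0$.
- At $u=u_1$, both approaches label immediately and $B=0$.
- At every $u\le u_2$, both approaches wait and $B=\Delta>0$.

This gives at least two modes.

For three modes, take $M^S_{\rm I}<M^S_{\rm II}$, so that $z<0$, and let $M^A_{\rm I}=M^A_{\rm II}+M^S_{\rm I}-\delta$ with $\delta>0$ small. Then $T^A_{\rm I}\ge T^S_{\rm I}$, and the first function above is positive at $u=z/2$. Thus $u_A>z/2$, and we may choose $u_2\in(z/2,u_A)$.

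The limit in (11) now equals $-u^2(u-z)^2/2$, whose unique minimum on $[z,0]$ is at $z/2$. For large $\Lambda$, $B$ is therefore smaller at $u=z/2$ than at both $u=u_2$ and $u=z$. Together with the zero at $u_1$, this gives at least three modes. ∎
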